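# Tight Bounds for Joint Ratio Clipping in Decentralized PPO

Claude

*Autonomous unpublished manuscript*

## Abstract

We present matching upper and lower bounds on the return that one PPO update can lose when it clips the *joint ratio* of decentralized policies. Joint ratios are usually regarded as the theoretically safe alternative to the *independent ratios* of IPPO and MAPPO. We show that clipping them enforces no trust region. In one fixed two-agent task, with tabular policies and exact advantages, every maximizer of the clipped objective is at total variation distance at least $1/2$ from the old policy, however small the clipping range $\epsilon$ is. For small $\epsilon$, so is every stationary point that improves the objective. Clipping independent ratios always admits a maximizer within distance $\epsilon$ per agent.

For $N$ agents with binary actions, a uniform old policy and advantages bounded by $\xi$, we show that the worst-case loss is $\xi\epsilon^{\kappa}/(1-\gamma)$, where $\kappa=\log(1/\gamma)/\log(2^N/\gamma)$. This is exact up to a factor that tends to $1$ as $\gamma\to1$. A safe clipping range is therefore exponentially small in the number of agents times the horizon.

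## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) seeks policies that act on local information and together maximize a shared return. Widely used methods train these policies with Proximal Policy Optimization (PPO) [14], which clips the ratio between new and old action probabilities. IPPO [3] and MAPPO [18] clip one ratio per agent. The alternative is to clip the product of these ratios, as ordinary PPO does on a factored action space.

Sun et al. [15] call this alternative Joint Ratio PPO (JR-PPO). They take it as the method that inherits the single-agent trust region guarantee [13], and they develop a comparable guarantee for independent ratios. Both guarantees concern updates whose ratios are *bounded*. The algorithms only *clip* ratios, and the link between the two is supported by experiments. The natural improvement would be a theorem about clipping itself.

Clipped ratios are known to leave their range [4, 10, 16, 17]. This does not rule out such a theorem, because the objective could still have a maximizer near the old policy for a careful optimizer to find.

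In this paper we show that this improvement is possible for independent ratios and impossible for joint ratios. We construct a fixed task in which the joint objective pays a gain of order $\epsilon$ for a policy change of order one, and has no improving stationary point along the way. We then find the optimal performance bound for JR-PPO. With two agents, $\gamma=0.99$ and rewards in $[-1,1]$, one exact update can take the return from $0$ to below $-73$, even with $\epsilon=10^{-10}$.

Finally, we examine two remedies. Early stopping restores the trust region for training times up to order $1/\epsilon$, and this order is optimal. Under full observability, a nearby local maximizer exists once $\epsilon$ is below a threshold $N^{-\Theta(N)}$.

## 2 Background

### 2.1 Dec-MDPs

We use the finite Dec-MDPs of [15], keeping the dependence of the reward $r(s,a)$ on the action, which is suppressed there to simplify notation. A joint state $s=(s_1,\dots,s_N)$ is a tuple of local states. A decentralized policy has the form $\pi(a|s)=\prod_k\pi_k(a_k|s_k)$. Policies are tabular, with a separate distribution for each agent and local state.

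Let $J$ be the return with discount $\gamma\in(0,1)$. We write $\pi$ for the old policy, which has full support, and $\tilde\pi$ for the new one. Let $d_\pi$ be the normalized discounted state distribution, $A$ the advantage function of $\pi$, and $\xi=\max|A|$. The performance difference identity [7] is

$$J(\tilde\pi)-J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\tilde\pi}\big[A(s^{[t]},a^{[t]})\big].\tag{1}$$

We write $D_{\rm TV}$ for total variation distance and $D_{\rm TV}^{\max}$ for its maximum over states.

### 2.2 Clipped Objectives

Throughout, $0<\epsilon\le1/4$. With the joint ratio $\lambda=\tilde\pi(a|s)/\pi(a|s)$, JR-PPO maximizes

$$C(\tilde\pi)=\mathbb E_{s\sim d_\pi,\,a\sim\pi}\big[\min\big(\lambda A,\ \mathrm{clip}(\lambda,1\pm\epsilon)A\big)\big]$$

over decentralized policies. Let $\sigma=\operatorname{sign}A$. Since $A$ has mean zero in every state, $C$ is a constant minus a hinge loss, a view also taken in [6]:

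$$C=\epsilon\,\mathbb E|A|-\mathbb E\big[|A|\,\big(\epsilon-\sigma(\lambda-1)\big)^+\big].\tag{2}$$

We call $\tilde\pi$ *improving* if $C(\tilde\pi)\ge C(\pi)=0$.

IPPO and MAPPO use $\lambda_k=\tilde\pi_k(a_k|s_k)/\pi_k(a_k|s_k)$ and maximize

$$C^{\rm ind}(\tilde\pi)=\sum_k\mathbb E\big[\min\big(\lambda_k\hat A_k,\ \mathrm{clip}(\lambda_k,1\pm\epsilon)\hat A_k\big)\big].$$

Here $\hat A_k$ may be any bounded advantage estimate computed under $\pi$.

### 2.3 Stationary Points and Gradient Flow

A term is *unclipped* if $\sigma(\lambda-1)<\epsilon$, and *clipped* otherwise. A *generalized gradient* of $C$ is the gradient of $\mathbb E[\chi\lambda A]$ with the numbers $\chi(s,a)\in[0,1]$ held fixed. We require $\chi=1$ on unclipped terms and $\chi=0$ where $\sigma(\lambda-1)>\epsilon$.

A policy is *stationary* if some generalized gradient has nonpositive inner product with every feasible direction in the product of simplices. Every local maximizer is stationary [2].

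To model many optimization epochs, we give the policies softmax logits $\theta$. A *gradient flow* is an absolutely continuous curve that starts at $\pi$ and whose velocity is almost always a generalized gradient in $\theta$. An absolutely continuous function has zero derivative almost everywhere on each of its level sets, so the choice of $\chi$ at a kink does not affect $dC/d\tau$. Hence

$$C(\theta(T))=\int_0^T\|\dot\theta\|^2\,d\tau\le\epsilon\xi.\tag{3}$$

In particular, every policy on a flow is improving. Flows of $C^{\rm ind}$ are defined in the same way.

## 3 Clipping Bounds for MARL

We first show that clipping independent ratios yields a trust region, and then that clipping joint ratios does not. Next we determine the resulting loss of return. All proofs are in the appendix.

### 3.1 Clipping Independent Ratios

The following elementary result extends the ratio bounding argument of [15, Section 3.4] to the clipped objective.

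**Proposition 3.1.** *Fix a Dec-MDP, an old policy and advantage estimates.*

1. *Some maximizer of $C^{\rm ind}$ satisfies $D_{\rm TV}^{\max}(\pi_k,\tilde\pi_k)\le\epsilon$ for all $k$. Consequently, $J(\tilde\pi)-J(\pi)\ge-2N\epsilon\xi/(1-\gamma)$.*
2. *There is a constant $c_0$, independent of $\epsilon$, such that every gradient flow of $C^{\rm ind}$ satisfies $D_{\rm TV}^{\max}(\pi,\tilde\pi)\le c_0\epsilon$ at all times.*

Both parts fail for joint ratios.

### 3.2 Clipping Joint Ratios

**Definition 3.2 (Drift gadget).** A drift gadget consists of four absorbing joint states, with actions in $\{0,1\}$. One agent, the *helper*, has local state $+$ or $-$. Another, the *target*, has local state $\mathsf t$ or $\mathsf u$. Any further agent is *idle*: it has the same local state in all four joint states, and its action does not affect the reward. With $\beta=1/64$, the rewards for each (helper action, target action) are:

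| State | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| $(+,\mathsf t)$ | $\boxed{+1}$ | $-1$ | $0$ | $0$ |
| $(-,\mathsf t)$ | $\boxed{-1}$ | $0$ | $+1$ | $0$ |
| $(+,\mathsf u)$ | $-\beta$ | $0$ | $\boxed{+\beta}$ | $0$ |
| $(-,\mathsf u)$ | $0$ | $0$ | $\boxed{-\beta}$ | $+\beta$ |

The old policy is uniform, so $A=r$. We call the nonzero entries *cells* and the boxed ones *core cells*. Let $x_+,x_-,y,w$ be the new probabilities of action $0$ in the local states $+,-,\mathsf t,\mathsf u$.

Clipping all four core cells would require both $x_+y>x_-y$ and $(1-x_+)w>(1-x_-)w$, which is impossible. Informally, the heavy pair takes priority and sets $4x_\pm y=1\pm\epsilon$. The light pair then pays for the gap $x_+-x_-=\epsilon/(2y)$. Raising $y$ while lowering $x_\pm$ shrinks this gap and leaves the heavy pair's joint ratios unchanged. The objective therefore keeps pushing $y$ upward.

To make this precise, let $r_c$ be the reward of cell $c$ and $\sigma_c$ its sign. Let $\lambda_c$ be four times the new probability of its action pair. Let $z$ be the product of the idle agents' ratios, a random variable with mean $1$ under $\pi$. Define

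$$D_c=\mathbb E\big(\epsilon-\sigma_c(\lambda_cz-1)\big)^+,\qquad \Delta=\sum_c|r_c|D_c.$$

By (2), if each of the four states has weight $d$ under $d_\pi$, the gadget contributes a constant minus $d\Delta/4$ to $C$.

**Lemma 3.3.** *Suppose $\Delta\le3\beta/4$. Then $x_+$, $1-x_+$, $1-x_-$ and $1-w$ are at least $1/16$, and every generalized gradient of $F=-\Delta$ satisfies*

$$\max\big\{-x_+\partial_{x_+}F,\ \ y\,\partial_yF,\ \ -x_-\partial_{x_-}F,\ \ -w\,\partial_wF\big\}>2^{-16}\epsilon.$$

Thus it always pays to lower one of $x_+,x_-,w$ or to raise $y$. Only the constraint $y\le1$ can end the ascent.

**Theorem 3.4.** *Consider the two-agent Dec-MDP that starts uniformly in the four states of one drift gadget.*

1. *For every $\epsilon\le1/4$, every maximizer of $C$ has $y=1$, and so $D^{\max}_{\rm TV}(\pi,\tilde\pi)\ge1/2$.*
2. *For every $\epsilon\le1/400$, every improving stationary point has $y=1$. Every gradient flow has $y\to1$ and reaches $y>15/16$ within time $O(1/\epsilon)$.*

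The task does not depend on $\epsilon$. So no trust region radius that vanishes with $\epsilon$ is valid, even with a task-dependent constant and the most favorable choice among improving stationary points.

The failure does not rely on zero advantages. It also occurs on an open set of rewards.

**Proposition 3.5.** *Let two agents have four and three actions. Let there be two equally likely absorbing states $\pm$, which only the first agent can distinguish, and let $\pi$ be uniform. Suppose each reward is within $1/20$ of the table below, whose triples range over the second agent's actions.*

| First agent's action | State $+$ | State $-$ |
|---|---|---|
| $1$, $2$ or $3$ | $(1,\,1,\,-2)$ | $(-1,\,4,\,-1)$ |
| $4$ | $(-1,\,2,\,-1)$ | $(-2,\,-2,\,-2)$ |

*Then, for all $\epsilon$ below an absolute constant, every improving stationary point gives probability zero to the second agent's third action.*

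### 3.3 The Optimal Performance Bound for Joint Ratios

Clipping still provides a weak guarantee. Each state can add at most $\epsilon\xi$ to the objective, which limits how much an improving policy can lose in other states.

**Theorem 3.6.** *In any Dec-MDP, let $M=1/\min_{s,a}\pi(a|s)$ and*

$$\kappa=\frac{\log(1/\gamma)}{\log(M/\gamma)}.$$

*Every improving policy satisfies*

$$J(\tilde\pi)-J(\pi)\ \ge\ -(1-\gamma)^{-\kappa}\cdot\frac{\xi\,\epsilon^{\kappa}}{1-\gamma}.$$

Our main result is that this bound is tight, even for the best maximizer.

**Theorem 3.7.** *Let $N\ge2$, $\gamma\in(0,1)$ and $\epsilon\le1/4$. There is a Dec-MDP with $N$ agents, binary actions, rewards in $[-1,1]$ and $O(N+\log(1/\epsilon))$ reachable states with the following property. For the uniform old policy, $M=2^N$, $\xi=1$ and $J(\pi)=0$, and every maximizer of $C$ satisfies*

$$J(\tilde\pi)-J(\pi)\ \le\ -\gamma^{14}\cdot\frac{\xi\,\epsilon^{\kappa}}{1-\gamma}.$$

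*If $\epsilon\le2^{-16}/N$, the same bound holds for every improving stationary point and for the limiting return of every gradient flow.*

The construction uses drift gadgets to make every agent follow a path that the old policy almost never completes. The harmful state at the end of the path has too little weight in $C$ to resist.

The two theorems differ by the factor $\gamma^{-14}(1-\gamma)^{-\kappa}$. This factor does not depend on $\epsilon$, so the exponent $\kappa$ is exact for every $N$ and $\gamma$. It also tends to $1$ as $\gamma\to1$, uniformly in $N$.

For a fixed $\alpha\in(0,1)$, let $\epsilon^*$ be the largest clipping range that keeps the worst-case loss in this setting at most $\alpha\xi/(1-\gamma)$. The two theorems give

$$\log_2\frac1{\epsilon^*}=(1+o(1))\,\frac{N\ln(1/\alpha)}{1-\gamma}\qquad(\gamma\to1).$$

For the maximizer of $C^{\rm ind}$ in Proposition 3.1, $\epsilon=\alpha/(2N)$ suffices.

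### 3.4 Trust Regions via Early Stopping

Sun et al. leave early stopping in MARL for future study. For joint ratios it supplies the missing trust region, with no dependence on the number of agents.

**Proposition 3.8.** *In any Dec-MDP, a gradient flow of $C$ stopped at time $T$ satisfies $D_{\rm TV}^{\max}(\pi,\tilde\pi)\le\sqrt{\epsilon\xi T/8}$.*

A radius $\delta$ is therefore respected up to time $8\delta^2/(\epsilon\xi)$. By Theorem 3.4, the order $1/\epsilon$ is optimal for every fixed $\delta\le7/16$.

### 3.5 Fully Observable Tasks

Suppose that each local state determines the joint state. Then $C$ separates over states, and maximizers and flows keep each state's term nonnegative. Identity (1) gives $J(\tilde\pi)\ge J(\pi)$, as in mirror learning [8]. The loss in Theorem 3.7 therefore requires decentralized information.

The trust region question now reduces to a single state, where it has a threshold.

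**Theorem 3.9.** *Consider one state, $N$ agents with binary actions and a uniform old policy. Put $n=N+1$ and $K=n^{n/2}$.*

1. *If $\epsilon\le1/(24n^2K^3)$, then for every reward $C$ has an improving local maximizer with $D_{\rm TV}(\pi,\tilde\pi)\le2\sqrt{nK\epsilon}$.*
2. *There are rewards, one for each $N$, and numbers $\epsilon_N=N^{-(1/2+o(1))N}$ such that for $\epsilon\ge\epsilon_N$ every stationary point has $D_{\rm TV}(\pi,\tilde\pi)\ge1/4$.*

The threshold is thus $N^{-\Theta(N)}$. We do not determine the constant in the exponent, which lies between $1/2$ and $3/2$.

## 4 Related Work

Wang et al. [17] prove that a gradient step can push a clipped ratio further out of range. Engstrom et al. [4] argue that PPO's trust region depends on the optimizer more than on the objective. Hsu et al. [5] exhibit failure modes of clipping, and Sun et al. [16] propose replacing it by early stopping.

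The closest example is due to Moalla et al. [10]. In their two-state model, collapsed features let the gradient at one state carry a ratio at another state past the clipping limit. Our results use the full tabular class of decentralized policies, exclude all nearby improving stationary points for all small $\epsilon$ in one task, and determine the loss of return.

Zhao and Li [19] and Le Bail et al. [9] compare joint ratios with per-agent or subset ratios. They trace the weakness of joint ratios to importance weight variance, which grows with the number of factors. The failure shown here already occurs with two agents and exact expectations.

The drift gadget is similar in spirit to the matrix factorization example of Razin and Cohen [11], where reducing a loss on products forces the parameters to diverge. The second part of Theorem 3.9 rests on the ill-conditioned matrices of Alon and Vu [1].

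## 5 Discussions

**Bounding vs. Clipping.** Our results leave intact the guarantee for a hard constraint on the joint policy [13]. They show that the JR-PPO objective does not supply that constraint.

**Noisy Advantages.** Our examples are worst cases with exact advantages, and they do not contradict the good empirical performance of JR-PPO in [15]. Suppose that $A$ is replaced by an unbiased estimate whose positive and negative parts both have conditional mean at least $\nu>0$ at every $(s,a)$. The expected objective is then at most $\epsilon\xi-\nu\,\mathbb E(|\lambda-1|-\epsilon)^+$. Any policy that improves it has average total variation at most $\epsilon(1+\xi/\nu)/2$. Noise and a limited number of epochs can each provide a trust region.

**Optimizers.** The statements about maximizers and stationary points do not depend on the optimizer. The statements about time concern gradient flow, and we do not claim them for Adam or for finite step sizes. We have not optimized the numerical constants.

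## 6 Conclusion

We showed that the trust region analysis of decentralized PPO extends from bounded to clipped independent ratios, and cannot extend to clipped joint ratios. For joint ratios, the optimal guarantee scales as $\epsilon^\kappa$, with $\kappa$ of order $(1-\gamma)/N$ for $\gamma$ near $1$. A useful worst-case guarantee for JR-PPO must therefore rely on an additional mechanism, such as early stopping.

## References

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A* 79, 1997.

[2] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[3] C. S. de Witt et al. Is independent learning all you need in the StarCraft multi-agent challenge? arXiv:2011.09533, 2020.

[4] L. Engstrom et al. Implementation matters in deep policy gradients: A case study on PPO and TRPO. arXiv:2005.12729, 2020.

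[5] C. C.-Y. Hsu, C. Mendler-Dünner and M. Hardt. Revisiting design choices in proximal policy optimization. arXiv:2009.10897, 2020.

[6] N.-C. Huang, P.-C. Hsieh, K.-H. Ho and I-C. Wu. PPO-Clip attains global optimality: Towards deeper understandings of clipping. *AAAI*, 2024.

[7] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[8] J. G. Kuba, C. S. de Witt and J. Foerster. Mirror learning: A unifying framework of policy optimisation. *ICML*, 2022.

[9] M. Le Bail et al. On action-component subset ratios in PPO for factored action spaces. arXiv:2612.17781, 2026.

[10] S. Moalla et al. No representation, no trust: Connecting representation, collapse, and trust issues in PPO. *NeurIPS*, 2024.

[11] N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

[12] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

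[13] J. Schulman et al. Trust region policy optimization. *ICML*, 2015.

[14] J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[15] M. Sun, S. Devlin, J. Beck, K. Hofmann and S. Whiteson. Trust region bounds for decentralized PPO under non-stationarity. *AAMAS*, 2023. arXiv:2202.00082.

[16] M. Sun et al. You may not need ratio clipping in PPO. arXiv:2202.00079, 2022.

[17] Y. Wang, H. He, C. Wen and X. Tan. Truly proximal policy optimization. arXiv:1903.07940, 2019.

[18] C. Yu et al. The surprising effectiveness of PPO in cooperative multi-agent games. arXiv:2103.01955, 2021.

[19] Z. Zhao and S. Li. Aggregate in the advantage, not the ratio: A canonical-form analysis of cooperative multi-agent policy optimization. arXiv:2607.17924, 2026.

## 7 Appendix

### 7.1 Proof of Proposition 3.1

The objective separates into one block for each pair $(k,s_k)$. A block has the form $\sum_a f_a(\lambda_k(a))$. Each $f_a$ is concave and piecewise linear, nondecreasing below $1-\epsilon$ and nonincreasing above $1+\epsilon$. Its three slopes do not depend on $\epsilon$.

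*Part 1.* Choose a maximizer of the block that is closest to $\pi_k$ in total variation. Suppose one of its ratios exceeds $1+\epsilon$ and another is below $1-\epsilon$. Moving a little mass from the first action to the second reduces the distance without lowering the objective, a contradiction.

So either all ratios are at most $1+\epsilon$ or all are at least $1-\epsilon$. In both cases,

$$D_{\rm TV}=\mathbb E(\lambda_k-1)^+=\mathbb E(1-\lambda_k)^+\le\epsilon.$$

The joint distance is at most $N\epsilon$, so $|\mathbb E_{a\sim\tilde\pi}A(s,a)|\le2N\epsilon\xi$ in every state. Now apply (1).

*Part 2.* The blocks evolve separately. In probability coordinates, the generalized gradients of a block at a point form a box. This box belongs to a finite list that does not depend on $\epsilon$. If it contains a constant vector, the point is a maximizer by concavity. Every other box in the list has positive distance from the line of constant vectors.

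On the unit ball around the initial logits, the singular values of the softmax Jacobian on the complement of that line are bounded away from zero. Also, a flow stops once it reaches a maximizer. Hence there is $c>0$, independent of $\epsilon$, such that inside this ball $\|\dot\theta\|$ is almost always either $0$ or at least $c$.

The length traveled inside the ball is therefore at most

$$c^{-1}\int\|\dot\theta\|^2\,d\tau\le c^{-1}\epsilon\,\mathbb E|\hat A_k|.$$

For small $\epsilon$ the flow cannot leave the ball, and the claim follows. Enlarging $c_0$ covers the remaining $\epsilon$. ∎

### 7.2 Proof of Lemma 3.3

The hypothesis gives $D_c\le3/4$ for every cell. For a positive cell, Jensen's inequality gives $D_c\ge1-\lambda_c$, so $\lambda_c\ge1/4$. Thus

$$x_+y,\quad(1-x_-)y,\quad(1-x_+)w,\quad(1-x_-)(1-w)\ \ge\ \tfrac1{16},$$

which proves the first claim. Put $\rho_\pm=x_\pm/(1-x_\pm)$, and note that $\rho_+\ge1/15$.

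Fix a generalized gradient and define the multipliers

$$\mu_c=|r_c|\,\mathbb E[\chi\lambda_cz]\in[0,\,|r_c|\lambda_c].$$

Let $P,Q$ be the multipliers of the positive and negative core cells at $\mathsf t$, and $P',Q'$ those at $\mathsf u$.

**Four inequalities.** The positive non-core cells have probabilities $(1-x_-)y$ and $(1-x_-)(1-w)$. The negative ones have probabilities $x_+(1-y)$ and $x_+w$. Lowering $x_+$, $x_-$ or $w$, or raising $y$, weakly increases the former and weakly decreases the latter.

Non-core cells therefore contribute nonnegatively to all four quantities in the lemma. Suppose that all four are at most $\eta=2^{-16}\epsilon$. Keeping only the core cells gives, in order,

$$\rho_+P'\le P+\eta,\qquad P\le Q+\eta,\qquad Q\le\rho_-Q'+\eta,\qquad Q'\le P'+\eta.\tag{4}$$

**Small multipliers separate a pair.** Consider either pair of core cells, with rewards $\pm b$, ratios $\lambda_\pm$ and multipliers $\mu_\pm$. We claim that

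$$\mu_++2\mu_-<b/4\quad\Longrightarrow\quad\lambda_-\le(1-\epsilon)\lambda_+.\tag{5}$$

Let $U_+=\{\lambda_+z<1+\epsilon\}$ and $U_-=\{\lambda_-z>1-\epsilon\}$. On these events the respective terms have $\chi=1$. Hence

$$(1+\epsilon)\Pr(U_+)=D_++\mathbb E[\lambda_+z\mathbf 1_{U_+}]\le\frac34+\frac{\mu_+}b,\qquad(1-\epsilon)\Pr(U_-)\le\frac{\mu_-}b.$$

The two probabilities sum to less than $1$, so some value of $z$ lies outside both events. This value is positive and satisfies $\lambda_-z\le1-\epsilon\le(1-\epsilon)\lambda_+z$, proving (5).

**The heavy pair.** We have $\rho_-Q'\le4\beta x_-w\le1/16$. By (4),

$$P+2Q\le\tfrac3{16}+4\eta<\tfrac14.$$

So (5) gives

$$x_-\le(1-\epsilon)x_+,\tag{6}$$

and therefore $\rho_-\le(1-\epsilon)\rho_+$.

**The light pair.** Chaining the inequalities (4) gives $\rho_+P'\le\rho_-(P'+\eta)+3\eta$. Hence

$$\epsilon P'\le\eta+3\eta/\rho_+\le46\eta,\qquad \epsilon Q'\le47\eta.$$

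Thus $P'+2Q'\le140\cdot2^{-16}<\beta/4$, and (5) gives $1-x_-\le(1-\epsilon)(1-x_+)$. Adding this to (6) yields $1\le1-\epsilon$, a contradiction. ∎

### 7.3 Proof of Theorem 3.4

We prove a more general statement, which we also use for Theorem 3.7.

**Lemma 7.1.** *Suppose that a Dec-MDP contains a drift gadget and that $C=G-\omega\Delta$ with $\omega>0$. Suppose that $G$ depends on the gadget's policy variables only through $y$, and that its generalized gradients satisfy $|\partial_yG|\le2^{-17}\epsilon\omega$.*

1. *Every maximizer of $C$ has $y=1$.*
2. *Suppose also that every improving policy has $\Delta\le3\beta/4$. Then every improving stationary point has $y=1$, and every gradient flow has $y\to1$. For $0<\delta\le1/16$, a flow spends time at most $2^{34}\xi/(\delta^2\omega^2\epsilon)$ in $\{y\le1-\delta\}$.*

*Proof.* First consider a stationary point with $\Delta\le3\beta/4$. A positive probability can always be lowered, so the first, third and fourth quantities in Lemma 3.3 are nonpositive. Hence $y\,\partial_yF>2^{-16}\epsilon$, and so $y\,\partial_yC>2^{-17}\epsilon\omega>0$. Stationarity forces $y=1$.

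For part 1 it remains to bound $\Delta$ at a maximizer. Replace the gadget's variables by

$$y=1,\qquad x_\pm=\frac{1\pm\epsilon}4,\qquad w=\frac{1-\epsilon}{3+\epsilon},\qquad z\equiv1.$$

Substitution shows that $D_c=0$ for every cell except the positive core cell at $\mathsf u$, where $D_c=8\epsilon/(3+\epsilon)\le2/3$. The replacement changes $G$ by at most $2^{-17}\epsilon\omega$. So the maximizer has

$$\Delta\le\tfrac23\beta+2^{-17}\epsilon\le\tfrac34\beta.$$

For flows, let $p$ be the probability of action $0$ in some local state. The derivative of $C$ in that action's logit is $(1-p)\,p\,\partial_pC$. Lemma 3.3 applies along the whole flow and gives

$$\|\dot\theta\|\ge2^{-17}\delta\epsilon\omega$$

at almost every time with $y\le1-\delta$. The time bound follows from (3).

Gradients are bounded, so $y$ is Lipschitz in time. It spends finite time below $1-\delta$ for every $\delta>0$, so it converges to $1$. ∎

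In Theorem 3.4, $G$ is constant and $\omega=1/16$. By (2), an improving policy has $\Delta\le4(1+\beta)\epsilon$. This is at most $3\beta/4$ when $\epsilon\le1/400$, so the theorem follows from Lemma 7.1. ∎

### 7.4 Proof of Proposition 3.5

Every advantage is within $1/10$ of its table entry. Write $X_i^\pm$ and $Y_j$ for the two agents' individual ratios, so that $\sum_iX_i^\pm=4$ and $\sum_jY_j=3$. Put $j(i)=1$ for $i\le3$ and $j(4)=2$, and call the cells $(i,j(i))$ core cells. All implied constants below are absolute.

**Improving policies.** By (2), an improving policy has $\sigma(\lambda-1)\ge-O(\epsilon)$ in every cell. The core cells give $Y_1,Y_2\ge1/5$ and

$$X_i^+\ge1/Y_{j(i)}-O(\epsilon),\qquad X_i^-\le1/Y_{j(i)}+O(\epsilon).$$

Summing over $i$ shows that $3/Y_1+1/Y_2=4+O(\epsilon)$ and that every core ratio is $1+O(\epsilon)$. The positive cell $(1,2)$ then gives $Y_2\ge Y_1-O(\epsilon)$, and hence $Y_2\ge1-O(\epsilon)$. Consequently, the odds $\rho_\pm=X_4^\pm/(4-X_4^\pm)$ satisfy

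$$\rho_\pm\le\tfrac13+O(\epsilon),\qquad\rho_+-\rho_-=O(\epsilon).$$

**A feasible direction.** Suppose that the policy is stationary and $Y_3>0$, so that it is an interior point. Let $\bar\rho=(\rho_++\rho_-)/2$. Change the logarithms of the ratios at the following rates, which preserve normalization:

| $X_i^\pm$, $i\le3$ | $X_4^\pm$ | $Y_1$ | $Y_2$ | $Y_3$ |
|---|---|---|---|---|
| $\rho_\pm$ | $-1$ | $-\bar\rho$ | $1$ | $(\bar\rho Y_1-Y_2)/Y_3$ |

In every non-core cell, $\sigma\log\lambda$ grows at rate at least $1/10$. This is immediate in the first two columns. In the third it follows from $Y_3\le3$ and

$$\rho_\pm Y_3+\bar\rho Y_1-Y_2\le1-\tfrac43Y_2+O(\epsilon)\le-\tfrac13+O(\epsilon).$$

Give each cell the multiplier $\chi|A|\lambda$. Let $S_\pm$ be the sum of the multipliers of the cells $(i,1)$, $i\le3$, in state $\pm$. Let $B$ be the sum over all non-core cells. Stationarity gives

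$$\tfrac12(\rho_+-\rho_-)(S_++S_-)+\tfrac1{10}B\le0.\tag{7}$$

Since $S_\pm\le3.3+O(\epsilon)$, we obtain $B=O(\epsilon)$.

**Contradiction.** Now move only the first agent, in one state, at the same rates. Stationarity shows that the multiplier of cell $(4,2)$ in that state is

$$\rho_\pm S_\pm+O(\epsilon)\le1.1+O(\epsilon).$$

If this cell were unclipped, its multiplier would be at least $1.9-O(\epsilon)$. So it is clipped in both states, which implies $X_4^+>X_4^-$ and $\rho_+>\rho_-$.

By normalization, $X_i^+<X_i^-$ for some $i\le3$. The cell $(i,1)$ is then unclipped in at least one state, so $S_++S_->0$. This contradicts (7). ∎

### 7.5 Proof of Theorem 3.6

We may assume $\xi>0$. Define

$$\ell(s)=\max\{0,\,-\mathbb E_{a\sim\tilde\pi}A(s,a)\}/\xi\ \in[0,1].$$

The clipped objective conditional on $s$ is at most $\mathbb E_{a\sim\tilde\pi}A(s,a)$ and also at most $\epsilon\xi$. It is therefore at most $\xi(\epsilon-\ell(s))$. Since $C\ge0$, we get $\mathbb E_{d_\pi}\ell\le\epsilon$.

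Let $u_t=\mathbb E_{\tilde\pi}\ell(s^{[t]})\in[0,1]$. Every joint ratio is at most $M$, so $u_t\le M^t\,\mathbb E_\pi\ell(s^{[t]})$. Put $q=\gamma/M$, so that $q^\kappa=\gamma$, and define

$$Z_t=(1-q)\sum_{j\ge t}q^ju_j.$$

Then $Z_t\le q^t$ and $Z_0\le\epsilon/(1-\gamma)$.

The function $x\mapsto x^\kappa$ is concave, so its chord slope on $[Z_{t+1},Z_t]$ is at least its chord slope on $[q^{t+1},q^t]$. Hence

$$Z_t^\kappa-Z_{t+1}^\kappa\ \ge\ \frac{\gamma^t-\gamma^{t+1}}{q^t-q^{t+1}}\,(Z_t-Z_{t+1})=(1-\gamma)\gamma^tu_t.$$

Summing over $t$ and using (1),

$$J(\pi)-J(\tilde\pi)\le\xi\sum_t\gamma^tu_t\le\frac{\xi Z_0^\kappa}{1-\gamma}\le\frac{\xi}{1-\gamma}\Big(\frac\epsilon{1-\gamma}\Big)^\kappa.\qquad∎$$

### 7.6 Proof of Theorem 3.7

Put $M=2^N$ and $q=\gamma/M$. Let $H$ be the least positive integer with

$$q^H\le2^{-24}\gamma\epsilon/N.$$

Minimality and $\gamma/N\ge q$ give $q^{H-2}>2^{-24}\epsilon$. Since $q\le2^{-N}\le1/4$ and $q^\kappa=\gamma$, this implies

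$$\gamma^H\ge\gamma^{14}\epsilon^\kappa,\qquad NH\le2N+24+\log_2(1/\epsilon).\tag{8}$$

**The path.** There are joint states $c_0,\dots,c_H$, and the task starts in $c_0$. In $c_h$ every agent has local state $h$.

For $h<H$ the reward is zero. The all-zero joint action leads to $c_{h+1}$, and any other joint action leads to a random gadget state. The state $c_H$ is absorbing. Its reward is $-1$ for the all-zero joint action and $1/(M-1)$ for every other joint action.

**The gadgets.** There is one drift gadget $g=(k,h)$ for each agent $k$ and each $h\in\{0,\dots,H\}$. Its target is agent $k$, and its helper is any other agent. Its local state $\mathsf t$ is agent $k$'s local state $h$. All its other local states, including those of idle agents, are used nowhere else.

On leaving the path, the task selects gadget $g$ with probability

$$p_g=\frac1{2N}\ \text{ if } h=H,\qquad p_g=\frac1{2NH}\ \text{ if } h<H.$$

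It then enters one of that gadget's four states uniformly. All remaining tuples of local states are unreachable, absorbing and have zero reward. The number of reachable states is $O(NH)$, which (8) bounds as claimed.

**The objective.** Under the uniform policy, the reward has mean zero in every state. So the value function vanishes, $A=r$, $\xi=1$ and $J(\pi)=0$.

We have $d_\pi(c_H)=q^H$. The total weight $W$ of the gadget states is at least $\gamma(1-1/M)\ge\gamma/2$. Let $F_H$ be the clipped objective conditional on $c_H$. Then

$$C=\text{const}-\sum_g\omega_g\Delta_g+q^HF_H,\qquad\omega_g=\frac{Wp_g}{16}.$$

Different gadgets share no variables, and $F_H$ depends only on the variables $y$ of the gadgets $(k,H)$. For such a gadget, $|\partial_yF_H|\le2$ and $\omega_g\ge\gamma/(64N)$. Therefore

$$q^H|\partial_yF_H|\le2^{-23}\gamma\epsilon/N\le2^{-17}\epsilon\,\omega_g.$$

Lemma 7.1 thus applies to every gadget.

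**Maximizers.** By Lemma 7.1(1), every maximizer has $y=1$ in all gadgets. All agents then play $0$ in every $c_h$. The new policy never enters a gadget, and it receives $-1$ at each step from time $H$ on. By (8),

$$J(\tilde\pi)=-\frac{\gamma^H}{1-\gamma}\le-\frac{\gamma^{14}\epsilon^\kappa}{1-\gamma}.$$

**Stationary points and flows.** We have $\mathbb E|A|\le W(1+\beta)/4+q^H\le W$. By (2), an improving policy therefore satisfies $\omega_g\Delta_g\le\epsilon W$, so $\Delta_g\le32NH\epsilon$.

If $\epsilon\le2^{-16}/N$, then $\epsilon\le2^{-17}$, and (8) gives

$$NH\epsilon\le(2+12+8.5)\,2^{-16}<24\cdot2^{-16}.$$

Hence $\Delta_g\le3/256=3\beta/4$ for every gadget. By Lemma 7.1(2), every improving stationary point has $y=1$ in all gadgets, and so has the return computed above. Along any flow, $y\to1$ in all gadgets. Since rewards are bounded, the return converges to the same value. ∎

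### 7.7 Proof of Proposition 3.8

By Cauchy–Schwarz and (3), $\|\theta(T)-\theta(0)\|^2\le T\epsilon\xi$.

In any joint state, the KL divergence between the two product policies is the sum of the agents' divergences. Each of these is a Bregman divergence of the log-sum-exp function, whose Hessian has norm at most $1/2$. The sum is therefore at most $\|\theta(T)-\theta(0)\|^2/4$. Pinsker's inequality completes the proof. ∎

### 7.8 Proof of Theorem 3.9

*Part 1.* Encode actions as $\pm1$. For $\zeta=(\theta,b)\in\mathbb R^n$, define

$$u_a(\zeta)=\theta\cdot a-b,\qquad\psi(\theta)=\sum_k\log\cosh\theta_k,\qquad f(\zeta)=\psi(\theta)-b.$$

Product policies with full support correspond to the zeros of $f$. At such a point, $u_a=\log\lambda(a)$ and $b=\mathrm{KL}(\pi\|\tilde\pi)$.

Let $R=8nK\epsilon\le1/(3nK^2)$, and let $\zeta$ maximize $C$ over the compact set of policies with $b\le R$. It suffices to find an equally good policy with $b<R$. That policy is an improving local maximizer, and Pinsker's inequality gives the stated distance.

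So assume that $b(\zeta)=R$. Then $|\theta_k|\le1$ for all $k$. For $|t|\le1$ we have $\log\cosh t\ge5t^2/12$ and $\log\cosh(t/2)\le t^2/8$. Therefore

$$\|\theta\|_1\le\sqrt{3nR}\le1/K,\qquad f(\zeta/2)\le-R/5.\tag{9}$$

Let $I=[\log(1-\epsilon),\log(1+\epsilon)]$. Let $\mathcal P$ be the polyhedron of all $\zeta'$ such that, for every $a$, the numbers $u_a(\zeta')$ and $u_a(\zeta)$ have the same projection onto $I$. Its constraint vectors $(a,-1)$ span $\mathbb R^n$, so it is pointed. By the Minkowski–Weyl decomposition [12],

$$\zeta=v+\sum_it_ie_i,\qquad t_i\ge0,$$

where $v$ is a convex combination of vertices and the $e_i$ generate extreme rays.

The constraints have coefficients $\pm1$ and right-hand sides of size at most $2\epsilon$. Cramer's rule and Hadamard's inequality give $\|v\|_1\le2nK\epsilon=R/4$. They also allow us to take each $e_i$ integral, with entries of size at most $K$.

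Consider the convex set

$$\mathcal B=\Big\{v+\sum_it_i'e_i:\ 0\le t_i'\le t_i\Big\}\subseteq\mathcal P.$$

For each $a$, the numbers $u_a(e_i)$ all have the same weak sign. So on $\mathcal B$, the value of $u_a$ lies between $u_a(\zeta)$ and its projection onto $I$. Moving a ratio toward the clipping interval never lowers its term in (2). Every policy in $\mathcal B$ is thus at least as good as $\zeta$.

We now find two points of $\mathcal B$ with $b<R$ at which $f$ has opposite signs.

- The point $(\zeta+v)/2$ has $b\le5R/8$. The function $f$ is $1$-Lipschitz in the $\ell_1$ norm, so (9) gives $f\le-R/5+R/8<0$ there.
- Let $e$ be the sum of those $t_ie_i$ with $b(e_i)>0$. Each such ray has $b(e_i)\ge1$, so (9) gives $\nabla f(\zeta)\cdot e_i\le K\|\theta\|_1-1\le0$. By convexity, $f(\zeta-e)\ge0$. Also $b(\zeta-e)\le b(v)<R$.

The segment between these two points contains the required policy.

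*Part 2.* Alon and Vu [1] prove that there are invertible $m\times m$ matrices $B$ with entries in $\{0,1\}$ whose inverse has an entry of absolute value $m^{(1/2+o(1))m}$. Take $m=N-1$, and let row $j$ of $B^{-1}$ contain such an entry. Write this row as $(g_1,\dots,g_m)$ and put $g_0=-\sum_{i\ge1}g_i$.

Let $a^0$ be the all-zero joint action, and let $a^i$ be row $i$ of $B$ followed by a zero. These joint actions are distinct. Give $a^i$ the reward $g_i$, and give all other joint actions reward zero. The mean reward is zero, so $A=r$.

A policy on the boundary has a deterministic agent and is at distance at least $1/2$ from $\pi$. At an interior policy, let $\vartheta\in\mathbb R^m$ hold the first $m$ agents' log-odds of action $1$, and put $u_i=\log\lambda(a^i)$. Then

$$u_i=u_0+(B\vartheta)_i\quad(i\ge1),\qquad\text{so}\qquad\vartheta_j=\sum_{i=0}^mg_iu_i.$$

Agent $N$ can vary $u_0$ without changing $\vartheta$, so $(u_0,\dots,u_m)$ are local coordinates. Stationarity therefore forces $\chi=0$ for every term with $g_i\ne0$. Each such term is clipped, which gives $g_iu_i\ge|g_i|\log(1+\epsilon)$.

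Hence $\vartheta_j\ge\frac\epsilon2\max_i|g_i|$. Set $\epsilon_N=3/\max_i|g_i|=N^{-(1/2+o(1))N}$. For $\epsilon\ge\epsilon_N$ we obtain $\vartheta_j>\log3$. Agent $j$ then plays action $1$ with probability above $3/4$, so $D_{\rm TV}(\pi,\tilde\pi)\ge1/4$. ∎
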